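# Sharp limits of order selection for additive index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the number of terms in an additive index model can be chosen. The dimension $p\ge2$ and an upper bound $M$ on the number of terms are fixed, and the noise is Gaussian with known variance. No separation, linear independence or identifiability is assumed. In regression with an arbitrary design and ridge functions of known smoothness $m$, we give a selector that with high probability does not overstate the order and leaves an empirical approximation error of order $(\sqrt{\log n}/n)^{2m/(4m+1)}$. This is polynomially smaller than the estimation error, and it is optimal for uniform designs. In the white noise model on the ball we find the exact constant and attain it without knowing the smoothness. In that model we also show that the radius for testing $q$ terms against $M$ terms is governed by $M$, and not by $M-q$. We determine this radius exactly when $q=0$ or $M$ is large relative to $q$, and to within seven percent in all other cases.

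**Keywords and phrases:** Additive index model, Identifiability, Minimax testing, Model selection, Projection pursuit.

## 1. INTRODUCTION

An additive index model represents a regression function on $\mathbf R^p$ as
$$f(\mathbf x)=\mu+h_1(\alpha_1'\mathbf x)+\cdots+h_q(\alpha_q'\mathbf x),\tag{1}$$
with unknown unit vectors $\alpha_j$ and unknown ridge functions $h_j$. If the ridge functions have smoothness $m$, then $f$ can be estimated from $n$ observations with error of order $n^{-m/(2m+1)}$. See Chen (1991), Gaïffas and Lecué (2007) and, for other losses, Goldenshluger and Lepski (2009).

The order $q$ is seldom known. Ruan and Yuan (2010) proposed a penalized least squares estimator that chooses it, and showed that the univariate rate is retained when only a bound $q\le M$ is available. Their theorem does not address the order that is chosen. Since a term can be arbitrarily small, no method finds $q$ uniformly well. As in Donoho (1988), one can still require that $q$ not be overstated, and ask how much of $f$ must then be missed.

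The closest earlier results concern signal detection. Exact constants for one smooth signal are due to Ermakov (1990); see also Ingster and Suslina (2003). Ingster and Lepski (2003), Gayraud and Ingster (2012) and Kotekal and Gao (2023) test the zero function against signals in a few of many orthogonal channels, and a factor $\sqrt{\log}$ for the search appears there. Carpentier and Verzelen (2019) test the sparsity of a Gaussian mean. For index models, Comminges and Dalalyan (2013) find the exact constant for testing a given direction, Johansen and Johnstone (1990) study significance levels in projection pursuit, and Serdyukova (2026) identifies the price of an unknown orientation in pointwise estimation. Our problem differs in its null hypothesis. The $q$-term functions form a union of infinite dimensional spaces whose directions can collide, and their representation need not be unique (Yuan, 2011).

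In this paper we show that the answer has order
$$r_n=\bigl(\sqrt{\log n}/n\bigr)^{2m/(4m+1)},$$
and we compute the constant in the white noise model. We also find an effect of nonidentifiability. One might expect that testing $q$ against $q+1$ terms is like detecting one new term. In fact it is almost as hard as detecting all $q+1$ terms from scratch. A polynomial with two different decompositions can hold the null model away from every direction of the alternative.

Section 2 treats regression. Section 3 constructs a selector that attains the exact constant, and Section 4 gives the lower bounds. Some remarks close the paper in Section 5.

## 2. SELECTION IN MEAN REGRESSION

Let $\Omega$ be the closed unit ball of $\mathbf R^p$, $p\ge2$, and consider
$$y_i=f(\mathbf x_i)+\epsilon_i,\qquad i=1,\dots,n,$$
with $\mathbf x_i\in\Omega$ and independent standard normal errors. The letters $A,B,S$ denote finite sets of directions. The angle between two directions means the angle between the lines they span. Constants $c,C$ do not depend on $n$, the design or the directions.

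We first record a deviation bound. Call a set of $N\times N$ matrices, $N\le n^C$, *tame* if it is bounded in operator norm and, for every $c$, has an $n^{-c}$-net of cardinality at most $n^{C(c)}$. Sums and products of tame sets are tame.

**Lemma 1.** *(a) Let $G(\theta)$ be a matrix with $N\le n^C$ rows whose entries are polynomials of degree at most $n^C$ in $\theta\in\mathbf R^r$, with $r$ fixed. The orthogonal projections onto the column spaces of the $G(\theta)$ form a tame set.*

*(b) Let $\mathcal D$ be a tame set of symmetric matrices, $\xi\sim N(0,I)$, and $h$ a fixed vector with $\|h\|\le n^C$. With probability at least $1-1/n$, for all $D\in\mathcal D$,*
$$|\xi'D\xi-\operatorname{tr}D|\le C\bigl(\|D\|_F\sqrt{\log n}+\log n\bigr),\qquad |h'D\xi|\le C\bigl(\|Dh\|\sqrt{\log n}+1\bigr).$$

*Proof.* (a) Let $e_j$ be the $j$th elementary symmetric function of the eigenvalues of $H=GG'$. The rank $\ell$ of $H$ is the largest $j$ with $e_j>0$. By the Cayley–Hamilton theorem, the projection is
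$$e_\ell^{-1}\sum_{j<\ell}(-1)^{\ell-j+1}e_jH^{\ell-j}.$$
Hence $\ell$, and every entry of the projection to accuracy $n^{-c}/N$, is determined by the signs of polynomially many polynomials in $\theta$ of polynomial degree. Any $s\ge r$ polynomials of degree at most $d$ in $r$ variables have at most $(Cds/r)^r$ sign vectors (Pollack and Roy, 1993). This gives the net.

(b) We use the inequality
$$\Pr\bigl\{\xi'D\xi-\operatorname{tr}D>2\|D\|_F\sqrt x+2\|D\|x\bigr\}\le e^{-x}\tag{2}$$
of Laurent and Massart (2000), whose proof allows eigenvalues of either sign. Apply it to $\pm D$, and the normal tail bound to $h'D\xi$, on an $n^{-c}$-net with $x=C\log n$. For large $c$, passing to the net changes every term by at most one on the event $\|\xi\|^2\le2N+n$. □

Fix an integer $m\ge1$ and $L>0$. Let $\mathcal G_q$ consist of the functions (1) with $\sum_j\|h_j\|_{C^m[-1,1]}\le L$. Put $K=\lceil(n/\sqrt{\log n})^{2/(4m+1)}\rceil$, so that
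$$nr_n^2\asymp nK^{-2m}\asymp\sqrt{K\log n}.$$
Let $P_S$ project $\mathbf R^n$ onto the span of the constants and the polynomials of degree at most $K$ in $\alpha'\mathbf x$, $\alpha\in S$, evaluated at the design. Identifying $f$ with its vector of values, write $d_n(f,A)=n^{-1/2}\|f-P_Af\|$. Accept $A$ if
$$\|(P_{A\cup B}-P_A)\mathbf y\|^2-\operatorname{rank}(P_{A\cup B}-P_A)\le C_0\sqrt{K\log n}\quad\text{for all }|B|\le M.\tag{3}$$
Let $\hat A$ be an accepted set of the smallest size $\hat q\le M$. If there is none, put $\hat q=M+1$ and $\hat A=\emptyset$. Acceptance is a semialgebraic condition, so $\hat A$ can be chosen measurably.

**Theorem 1.** *(a) Let $C_0$ be large enough, depending on $p,m,M,L$. For every design, every $q\le M$ and every $f\in\mathcal G_q$, with probability at least $1-1/n$,*
$$\hat q\le q\qquad\text{and}\qquad d_n(f,\hat A)\le Cr_n.$$

*(b) Let the design points be independent and uniform on $\Omega$. There is $c>0$ such that, outside a set of designs of vanishing probability, every test of $f=0$ against $\{f\in\mathcal G_1:d_n(f,\emptyset)\ge cr_n\}$ has a sum of maximal error probabilities at least $1-o(1)$.*

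*Proof.* (a) We may take $\mu=0$. The projections $Q=P_{A\cup B}-P_A$ form a tame set and have rank at most $MK$. By Lemma 1, with probability at least $1-1/n$, the left side of (3) always lies between
$$\tfrac12\|Qf\|^2-C\sqrt{K\log n}\qquad\text{and}\qquad2\|Qf\|^2+C\sqrt{K\log n}.$$
Let $S$ be the set of directions of $f$. Jackson's theorem gives $\|f-P_Sf\|^2\le CnK^{-2m}$. Thus $S$ is accepted, and $\hat q\le q$. Taking $A=\hat A$ and $B=S$ in (3) gives $\|Qf\|^2\le C\sqrt{K\log n}$. Finally, $\|f-P_{\hat A}f\|^2\le\|Qf\|^2+\|f-P_Sf\|^2$.

(b) Take a nonzero smooth $\psi$ supported in $(0,1)$, and put $\psi_j(u)=\psi(Ku-j)$ for $0\le j<K$. Let
$$f=a\sum_js_j\psi_j(\beta'\mathbf x),\qquad a=c_1K^{-m}.$$
Here the $s_j$ are independent random signs, and $\beta$ is uniform on $N=\lfloor\sqrt K\rfloor$ coplanar directions with mutual angles at least $K^{-1/2}$. For small $c_1$, $f\in\mathcal G_1$.

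Given the design, the second moment of the likelihood ratio is the average over pairs $(\beta,\gamma)$ of $E\exp(s'G\tilde s)$, where $\tilde s$ is an independent copy of $s$ and
$$G_{jl}=a^2\sum_i\psi_j(\beta'\mathbf x_i)\psi_l(\gamma'\mathbf x_i).$$
The $\psi_j$ have disjoint supports, so $E\|G-EG\|_F^2\le Cna^4$. As $N^2na^4\to0$, the maximum of $\|G-EG\|_F$ over all pairs tends to zero in probability.

If $\beta=\gamma$, then $G$ is diagonal and $\|EG\|_F^2\le Cn^2a^4/K\le Cc_1^4\log n$. The corresponding term is at most $\exp(\|G\|_F^2/2)$, which is $o(N)$ for small $c_1$.

If $\beta\ne\gamma$, the density of $(\beta'\mathbf x,\gamma'\mathbf x)$ is at most $C\sqrt K$. The entries of $EG$ are then at most $Cna^2K^{-3/2}$ in absolute value, and their absolute sum is at most $Cna^2$. Hence $\|EG\|_F^2\le CK^{-1/2}\log n$. Random signs are sub-Gaussian, so the term is at most $\det(I-G'G)^{-1/2}=1+o(1)$. The second moment therefore tends to one.

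It remains to check the separation. With $\beta=\gamma$ we have $\|f\|^2=\operatorname{tr}G\ge cna^2-o(\sqrt K)$. With probability tending to one, for every $\beta$ at least a third of the design points satisfy $\beta'\mathbf x_i\le0$, and $f$ vanishes at these points. Thus $d_n^2(f,\emptyset)\ge\|f\|^2/(3n)\ge cr_n^2$. □

By (b), a selector that returns zero when $f=0$ must miss terms of size $cr_n$.

## 3. THE EXACT CONSTANT

We now work in the white noise model
$$dY(\mathbf x)=f(\mathbf x)\,d\mathbf x+n^{-1/2}dW(\mathbf x),\qquad\mathbf x\in\Omega.$$
Norms and distances of functions are those of $L_2(\Omega)$.

### 3.1 The selector

Let $\mathcal V_k$ be the space of polynomials of degree $k$ that are orthogonal to all polynomials of lower degree. Write $f_k$ and $Y_k$ for the components in $\mathcal V_k$. Let $U_k(\alpha)$ be the Gegenbauer polynomial $C_k^{p/2}(\alpha'\mathbf x)$, scaled to norm one. Then $U_k(\alpha)\in\mathcal V_k$, every square integrable ridge function with direction $\alpha$ has the form $\sum_k\theta_kU_k(\alpha)$, and
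$$\langle U_k(\alpha),U_k(\beta)\rangle=g_k(\alpha'\beta),\qquad g_k=C_k^{p/2}/C_k^{p/2}(1);$$
see Petrushev (1998). We need two classical facts (Szegő, 1975):
$$g_k(\cos\theta)=E(\cos\theta+iT\sin\theta)^k,\qquad|g_k(\cos\theta)|\le C(k\theta)^{-p/2}\quad(0<\theta\le\pi/2).\tag{4}$$
Here $T$ is a coordinate of a uniform point in the unit ball of $\mathbf R^{p-1}$.

Let $P_{k,S}$ project onto the span of $\{U_k(\alpha):\alpha\in S\}$, and define
$$F(A)=\{f:P_{k,A}f_k=f_k\text{ for all }k\ge1\},\qquad\mathcal F_q=\bigcup_{|A|\le q}F(A).$$
Thus $F(A)$ is the closed space of functions (1) with directions in $A$. Smoothness is measured by $|f|_m^2=\sum_kk^{2m}\|f_k\|^2$. For integer $m$ this is dominated by the usual Sobolev norm. Put
$$\mathcal F_q(m,L)=\{f\in\mathcal F_q:|f|_m\le L\}.$$
No bound is placed on the individual ridge functions, so large terms may nearly cancel. The critical radius will be $\rho_n(q)$, where
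$$\rho_n^2(q)=\bigl\{(4m+1)L^2\bigr\}^{\frac1{4m+1}}\left\{\frac{4q^2(p-1)\log n}{(2m+1)n^2}\right\}^{\frac{2m}{4m+1}}.\tag{5}$$

For $k\ge1$, write $Q_k(A,B)=P_{k,A\cup B}-P_{k,A}$ and $w_k=\{1-(k/K)^{2m}\}_+$. These are the weights of Ermakov (1990). They satisfy
$$\sum_kw_k^2\le v_mK,\qquad v_m=\frac{8m^2}{(2m+1)(4m+1)}.$$
Define
$$Z(A,B;K,m)=\sum_{k\ge1}w_k\bigl\{n\|Q_k(A,B)Y_k\|^2-\operatorname{rank}Q_k(A,B)\bigr\},$$
$$t_b(K,m)=2b\{(p-1)v_mK\log K\}^{1/2}.$$
If $K_n$ solves $t_q(K,m)=4mnL^2K^{-2m}$, then $\log K_n\sim2\log n/(4m+1)$, and substitution gives
$$L^2K_n^{-2m}+t_q(K_n,m)/n=(4m+1)L^2K_n^{-2m}\sim\rho_n^2(q).\tag{6}$$

The selector uses $M$, an upper bound $\bar m$ on the smoothness, and a small $\varepsilon>0$.

**Algorithm.**

(I) Take a finite grid of mesh $\varepsilon$ in $[1,\bar m]$ containing both endpoints, and all powers $K$ of $1+\varepsilon$ in $[n^{1/(4\bar m+1)},n]$.

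(II) Accept $A$ if $Z(A,B;K,m)\le(1+\varepsilon)t_b(K,m)$ for all grid values $(K,m)$, all $1\le b\le M$ and all $|B|\le b$.

(III) Define $\hat A$ and $\hat q$ from the accepted sets as in Section 2.

### 3.2 Colliding directions

To obtain the exact constant we must count the projections $Q_k(A,B)$ with the correct power of $K$. They are not uniformly continuous in the directions, because directions can collide. We describe a cluster by its moments, as is done for finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020).

**Lemma 2.** *Fix $\eta\in(0,1)$. There are $R$ and $C_\eta$ such that the following hold for all large $K$. All sets $A,B$ have at most $M$ elements, and operator norms are maximized over $\eta K\le k\le K$.*

*(a) If all angles between $A$ and $B$ are at least $R/K$, then $\|P_{k,A}P_{k,B}\|\le\eta$.*

*(b) For each $A$ and $b\le M$, the family of sequences $(Q_k(A,B))_k$, $|B|\le b$, contains an $\eta$-net of size at most $C_\eta K^{b(p-1)}$.*

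*(c) For each $B$, the family of sequences $(Q_k(A,B))_k$, $|A|\le M$, contains an $\eta$-net of size at most $C_\eta$.*

*Proof.* Put $a=2M$ and fix a small $\delta>0$. Constants in this proof may depend on $\eta$ and on the radius $r$ below.

*Step 1: one cluster.* Up to sign, the directions within angle $r/K$ of a center $\gamma$ have the form
$$\alpha(u)=\frac{\gamma+u/K}{\|\gamma+u/K\|},\qquad u\in D=\{u\perp\gamma:\|u\|\le2r\}.$$
We identify $D$ with a fixed ball in $\mathbf R^{p-1}$. For a unit vector $v\in\mathcal V_k$, the function $\alpha\mapsto\langle v,U_k(\alpha)\rangle$ is a spherical polynomial of degree at most $K$, bounded by one. By Bernstein's inequality, the derivatives of $u\mapsto U_k(\alpha(u))$ of each order are bounded uniformly in $k\le K$.

For a signed measure $\nu$ on $D$ with at most $a$ atoms, put
$$V_k(\nu)=\int U_k(\alpha(u))\,d\nu(u),\qquad[\nu]=\max_{|j|<a}\Bigl|\int u^j\,d\nu\Bigr|,$$
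where $j$ is a multi-index. Kergin interpolation (Micchelli, 1980) matches any $\varphi\in C^{a-1}(D)$ at $a$ given points by a polynomial of degree less than $a$. Its coefficients are at most $C\|\varphi\|_{C^{a-1}}$, whatever the points. Hence
$$\Bigl|\int\varphi\,d\nu\Bigr|\le C[\nu]\,\|\varphi\|_{C^{a-1}}.$$
The set $\mathcal M$ of such measures with $[\nu]=1$ is therefore relatively compact in the dual of $C^a(D)$, whose norm we denote by $\|\cdot\|_*$. We claim that for large $K$ and $\nu,\tilde\nu\in\mathcal M$,
$$\|V_k(\nu)-V_k(\tilde\nu)\|\le C\|\nu-\tilde\nu\|_*,\qquad\|V_k(\nu)\|\ge c.\tag{7}$$

The first bound follows from the derivative bounds. If the second fails, there is a sequence along which $K\to\infty$, $k/K\to s\ge\eta$, $\nu\to\nu_\infty$ in $\|\cdot\|_*$, and $\|V_k(\nu)\|\to0$. By (4),
$$g_k\bigl(\alpha(u)'\alpha(\tilde u)\bigr)\to E\exp\{is\,z'(u-\tilde u)\},$$
where $z$ is uniform in the unit ball of $\mathbf R^{p-1}$. The derivative bounds upgrade this to convergence of all derivatives. Thus $\|V_k(\nu)\|^2\to E|\hat\nu_\infty(sz)|^2$. The Fourier transform $\hat\nu_\infty$ is entire, and it is not zero because $[\nu_\infty]=1$. The limit is therefore positive, a contradiction.

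Now take a fine finite net of $\mathcal M$. Classify each set $S$ of at most $a$ directions in the cluster by the net points that are close to some member of $\mathcal M$ supported on $S$. If $S$ and $\tilde S$ are in the same class, (7) shows that every unit vector in the range of $P_{k,S}$ is within $\delta$ of the range of $P_{k,\tilde S}$, and conversely. So $\|P_{k,S}-P_{k,\tilde S}\|\le\delta$. The number of classes does not depend on $K$ or $\gamma$.

*Step 2: two clusters.* Suppose two centers are at angle at least $t/K$. By (4), the kernel $g_k$ between the two charts tends to zero uniformly as $t\to\infty$. Its derivatives of all orders are bounded, so they also tend to zero. By (7), there is $t(r)>2r$ such that unit vectors from the spans of the two clusters have inner product at most $\delta$ in absolute value whenever $t\ge t(r)$.

*Step 3: grouping.* Start with at most $a$ centers and a radius $r$. While two centers are within angle $t(r)/K$, discard one and replace $r$ by $r+t(r)$. This stops in fewer than $a$ rounds, so the final radius belongs to a finite list.

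Any $S$ with $|S|\le a$ lying within the original radius of the original centers now splits into clusters $S_i$. By Step 2 their spans are nearly orthogonal, and
$$\Bigl\|P_{k,S}-\sum_iP_{k,S_i}\Bigr\|\le a\delta.$$
This has two consequences.

(i) The sets $S$ within angle $r/K$ of at most $a$ given centers fall into boundedly many classes, within which the projections differ by at most $3a\delta$.

(ii) There is $R$ such that $\|P_{k,S\cup\tilde S}-P_{k,S}-P_{k,\tilde S}\|\le3a\delta$ whenever $|S\cup\tilde S|\le a$ and $S,\tilde S$ are at angle at least $R/K$. To see this, take the points themselves as centers and $r=1$. For large $R$, no final cluster meets both sets.

*Step 4.* Part (a) follows from (ii) on multiplying by $P_{k,B}$. For (b), every $B$ lies within angle $1/K$ of $b$ points of a net of the sphere with $CK^{p-1}$ elements. Apply (i) with these points and $A$ as centers.

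For (c), let $A_1$ consist of the points of $A$ joined to $B$ by a chain in $A\cup B$ with steps shorter than $R/K$. By (ii), $\|Q_k(A,B)-Q_k(A_1,B)\|\le6a\delta$. The set $A_1$ lies within angle $MR/K$ of $B$, so (i) applies to both $A_1$ and $A_1\cup B$. Taking $\delta$ to be a small multiple of $\eta$ completes the proof. □

### 3.3 Performance

**Theorem 2.** *Fix $p\ge2$, $M\ge1$, $\bar m\ge1$ and $\delta>0$, and let $\varepsilon$ be small enough.*

*(a) For every $0\le q\le M$, $\ \sup_{f\in\mathcal F_q}P_f(\hat q>q)\to0$.*

*(b) For every $1\le q\le M$, $1\le m\le\bar m$ and $L>0$,*
$$\sup_{f\in\mathcal F_q(m,L)}P_f\bigl\{\operatorname{dist}(f,F(\hat A))>(1+\delta)\rho_n(q)\bigr\}\to0.$$

*Proof.* Let $\xi=\sqrt n(Y-f)$, restricted to degrees $1\le k\le n$. Put
$$D(A,B)=\bigoplus_kw_kQ_k(A,B),\qquad X(A,B)=\xi'D(A,B)\xi-\operatorname{tr}D(A,B).$$
The coordinates of $U_k(\alpha)$ are polynomials in $\alpha$. By Lemma 1(a), the matrices $D(A,B)$ and their differences are tame, jointly over the $O(\log n)$ grid values.

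Suppose two sequences $(Q_k)$ are within $\eta$ in the sense of Lemma 2. Each $Q_k$ has rank at most $M$, so the corresponding matrices $D$ differ by at most $\{2M(\eta K+\eta^2K)\}^{1/2}$ in Frobenius norm. On the grid, $\log n\le C\log K$. By Lemma 1(b), with probability tending to one, all such pairs have values of $X$ differing by at most
$$C\sqrt{\eta K\log K}+C\log n,\tag{8}$$
where $C$ does not depend on $\eta$.

(a) Let $f\in F(A)$ with $|A|\le q$. Then $Q_k(A,B)f_k=0$, so $Z(A,B;K,m)=X(A,B)$. Apply (2) on the net of Lemma 2(b), with $\|D\|_F^2\le bv_mK$ and $x=\{b(p-1)+\eta\}\log K$. Except with probability $C_\eta K^{-\eta}$, every net point satisfies
$$X\le\sqrt{1+\eta}\;t_b(K,m)+2x.$$
These probabilities sum to $o(1)$ over $b$ and the grid. Adding (8), with $\eta$ small relative to $\varepsilon$, shows that $A$ is accepted with probability tending to one, uniformly in $A$.

(b) Let $f\in F(B)$ with $|B|\le q$ and $|f|_m\le L$. Choose grid values $\tilde m\in[m,m+\varepsilon]$ and $K\in[K_n,(1+\varepsilon)K_n]$. Write $t=t_q(K,\tilde m)$, so that $t\le(1+C\varepsilon)t_q(K_n,m)$.

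Each $X(A,B)$ has variance at most $2MK$. On the net of Lemma 2(c), which has bounded size, all values are therefore $O_p(\sqrt K)=o_p(t)$. By (8) with small $\eta$, with probability tending to one,
$$X(A,B)\ge-\varepsilon t\qquad\text{for all }|A|\le M.$$
Since $f\in F(B)$, we have $Q_k(A,B)f_k=f_k-P_{k,A}f_k$. Put $\Delta(A)=n\sum_kw_k\|f_k-P_{k,A}f_k\|^2$. Lemma 1(b) bounds the cross term in $Z$, and gives, simultaneously in $A$,
$$Z(A,B;K,\tilde m)\ge\Delta(A)-C\sqrt{\Delta(A)\log n}-C-\varepsilon t.$$
As $t/\log n\to\infty$, every accepted $A$ has $\Delta(A)\le(1+3\varepsilon)t$ for large $n$. By (a), an accepted set exists with probability tending to one.

Finally, $\tilde m\ge m$ implies $1-w_k\le(k/K)^{2m}$ for all $k$. By (6),
$$\operatorname{dist}^2(f,F(\hat A))\le\Delta(\hat A)/n+L^2K^{-2m}\le\{1+C\varepsilon+o(1)\}\rho_n^2(q).\qquad\square$$

Part (a) requires no smoothness at all. In part (b), the constant involves the true order $q$ and not the bound $M$. Adaptation to $m$ and $L$ is free, in contrast to the detection of a single signal (Spokoiny, 1996).

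## 4. LOWER BOUNDS

We remain in the white noise model. For $0\le q<M$, consider the hypotheses
$$H_0:f\in\mathcal F_q(m,L),\qquad H_1:f\in\mathcal F_M(m,L),\quad\operatorname{dist}(f,\mathcal F_q)\ge\rho.\tag{9}$$
By Theorem 2, rejecting when $\hat q>q$ has vanishing error probabilities if $\rho\ge(1+\delta)\rho_n(M)$. We show that this is nearly or exactly optimal for every $q$.

The first lemma hides a single term, by the truncated second moment method (see Ingster and Suslina, 2003).

**Lemma 3.** *Let $K\to\infty$. Let $\beta$ be uniform on $N\ge K^c$ directions with mutual angles at least $(\log K)^2/K$, and let $z_k$ be independent standard normal variables. Suppose that $\tau^2v_mK\le4(1-\varepsilon)\log N$ for a fixed $\varepsilon>0$, and put*
$$\phi=n^{-1/2}\sum_{k\ge1}(\tau w_k)^{1/2}z_kU_k(\beta).$$
*Then the total variation distance between the laws of $Y$ under the random signal $\phi$ and under $f=0$ tends to zero.*

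*Proof.* Write $s_k=\tau w_k$, and let $\Lambda_\beta$ be the likelihood ratio given $\beta$. Under the corresponding law, $\log\Lambda_\beta$ has mean
$$\tfrac12\sum_k\{s_k-\log(1+s_k)\}\le\tfrac14\sum_ks_k^2\le(1-\varepsilon)\log N$$
and variance $\frac12\sum_ks_k^2=O(\log N)$. Hence $\tilde\Lambda_\beta=\Lambda_\beta\mathbf 1\{\Lambda_\beta\le N^{1-\varepsilon/2}\}$ satisfies $E_0\tilde\Lambda_\beta\to1$ and $E_0\tilde\Lambda_\beta^2\le N^{1-\varepsilon/2}$.

For $\beta\ne\gamma$,
$$E_0\Lambda_\beta\Lambda_\gamma=\prod_k\{1-s_k^2g_k^2(\beta'\gamma)\}^{-1/2}.$$
Since $p\ge2$ and $\log N=O(\log K)$, (4) gives
$$\sum_ks_k^2g_k^2(\beta'\gamma)\le C\tau^2K/(\log K)^2\to0.$$
So the average of the $\tilde\Lambda_\beta$ tends to one in $L_2$, and the average of the $\Lambda_\beta$ tends to one in $L_1$. □

The second lemma shows that a polynomial can force a model to use particular directions.

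**Lemma 4.** *Let $\alpha_1,\dots,\alpha_q$ have mutual angles at least $\theta$, and let $u=\sum_jc_jU_k(\alpha_j)$. Suppose that $|A|+q-1\le k$ and that every point of $A$ is at angle at least $\theta$ from $\alpha_i$. Then $\|u-P_{k,A}u\|\ge c|c_i|$, where $c>0$ depends only on $p,k,\theta$.*

*Proof.* Taking the leading homogeneous part identifies $\mathcal V_k$ with the forms of degree $k$, and $U_k(\alpha)$ with a fixed multiple of $(\alpha'\mathbf x)^k$. Each form $P$ of degree $k$ thus defines a linear functional on $\mathcal V_k$ with $U_k(\alpha)\mapsto P(\alpha)$.

For each point of $A\cup\{\alpha_j:j\ne i\}$, choose a unit linear form that vanishes there and has absolute value at least $\sin\theta$ at $\alpha_i$. Let $P$ be their product, raised to degree $k$ by factors $\alpha_i'\mathbf x$. The resulting functional has bounded norm and vanishes on the range of $P_{k,A}$. Its absolute value at $u$ is at least $|c_i|\sin^k\theta$. □

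**Theorem 3.** *Fix $p\ge2$, $0\le q<M$, $m\ge1$ and $L>0$. Put*
$$\kappa=\begin{cases}1,&\text{if }q=0\text{ or }M\ge\binom{2q+p-2}{p-1},\\[2pt](3/4)^{m/(4m+1)},&\text{otherwise.}\end{cases}$$
*If $\rho\le(1-\delta)\kappa\rho_n(M)$ for a fixed $\delta>0$, then the sum of the maximal error probabilities of every test for (9) is at least $1-o(1)$. In all cases $\kappa>0.93$.*

*Proof.* Put $\chi=1$ in the first case and $\chi=3/4$ in the second. Fix a small $\varepsilon>0$.

*The hidden terms.* Let
$$\tau=2\left\{\frac{(1-\varepsilon)\chi(p-1)\log K}{v_mK}\right\}^{1/2},$$
and choose $K$ to solve
$$\sqrt{(1-\varepsilon)\chi}\;t_M(K,m)=4mn(1-\varepsilon)L^2K^{-2m}.$$
Centers $\beta_1^0,\dots,\beta_M^0$, not depending on $n$, will be specified below. Around each take a cap of radius $r$, where $r$ is a small constant if $\chi=1$, and $r=K^{-1/4}(\log n)^{-2}$ if $\chi=3/4$. Each cap contains $K^{\chi(p-1)-o(1)}$ directions separated as in Lemma 3.

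Let $\phi_1,\dots,\phi_M$ be independent signals as in that lemma, with $\beta_j$ in the $j$th cap, and put $\phi=\sum_j\phi_j$. Adding an independent signal cannot increase total variation. By the triangle inequality, for any nonrandom $f^0$, the laws of $Y$ under $f^0+\phi$ and under $f^0$ are at distance $o(1)$.

Given the directions, $\|\phi\|^2$ and $|\phi|_m^2$ are Gaussian quadratic forms whose variances are $O(1/K)$ times their squared means. Computing the means and comparing with (6), we get, in probability,
$$|\phi|_m^2\to(1-\varepsilon)L^2,\qquad\frac{\|\phi\|^2}{\rho_n^2(M)}\to(1-\varepsilon)^{\frac{2m+1}{4m+1}}\kappa^2.\tag{10}$$
Likewise, the degrees $k<\eta K$ carry only a fraction $O(\eta)$ of $\|\phi\|^2$, with probability tending to one. If $q=0$, take any centers and $f^0=0$, and the proof is complete.

*A polynomial with two decompositions.* Let $q\ge1$, $s=2q-1$ and $\lambda=\rho_n(M)\log n$. We choose distinct lines $\alpha_1,\dots,\alpha_q,\beta_1^0,\dots,\beta_M^0$ and a polynomial
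$$u=\sum_{i\le q}c_iU_s(\alpha_i),\qquad c_i\ne0\text{ for all }i.$$
The null function is $f^0=\lambda u$. It belongs to $\mathcal F_q(m,L)$ for large $n$.

If $\chi=1$, then $M\ge\dim\mathcal V_s$. Take any distinct $\alpha_i$ and $c_i=1$, and choose the centers so that the $U_s(\beta_j^0)$ span $\mathcal V_s$. For small $r$ the $U_s(\beta_j)$ also span $\mathcal V_s$. Hence $f=f^0+\phi$ belongs to $\mathcal F_M$.

If $\chi=3/4$, take $\alpha_1,\dots,\alpha_q,\beta_1^0,\dots,\beta_{q+1}^0$ in one plane. The $s$th powers of the corresponding $2q+1$ linear forms lie in a space of dimension $2q$, and any $2q$ of them are independent by Vandermonde's determinant. They therefore satisfy a linear relation with all coefficients nonzero, which we write as
$$u=\sum_{i\le q}c_iU_s(\alpha_i)=\sum_{j\le q+1}d_jU_s(\beta_j^0).$$
Put $f=\lambda\sum_{j\le q+1}d_jU_s(\beta_j)+\phi$, which belongs to $\mathcal F_M$. Since $n\rho_n^2(M)\asymp\sqrt{K\log K}$,
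$$\sqrt n\,\|f-f^0-\phi\|\le C\sqrt n\,\lambda r\to0.\tag{11}$$

In both cases, the laws of $Y$ under the random $f$ and under $f^0$ are at distance $o(1)$. Also, by (10) and $\lambda\to0$, we have $|f|_m\le L$ with probability tending to one.

*Distance from the null.* Fix $\theta>0$ so small that the $\alpha_i$ are more than $2\theta$ apart from each other and from the caps. Let $|A|\le q$.

Suppose first that some $\alpha_i$ has no point of $A$ within angle $\theta$. By Lemma 4 in degree $s$, together with (10) and (11),
$$\operatorname{dist}(f,F(A))\ge c\lambda-O_p(\rho_n(M)).$$
This exceeds $\rho_n(M)$ with probability tending to one, uniformly in such $A$.

Otherwise each $\alpha_i$ has its own point of $A$ nearby, and this uses up all of $A$. Then $A$ is at angle at least $\theta$ from every $\beta_j$. By Lemma 2(a),
$$\operatorname{dist}^2(f,F(A))\ge(1-\eta^2)\sum_{k\ge\eta K}\|\phi_{(k)}\|^2\ge\{1-O(\eta)\}\|\phi\|^2,$$
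where $\phi_{(k)}$ is the component of $\phi$ in $\mathcal V_k$. For small $\varepsilon$ and $\eta$, (10) shows that $f$ satisfies $H_1$ with probability tending to one. The theorem follows, since $(3/4)^{1/4}>0.93$. □

The case $q=0$ shows that Theorem 2 is sharp for every true order. A selector that returns zero with probability tending to one at $f=0$ must also do so, with probability tending to one, at some $M$-term functions whose distance from the constants is at least $(1-\delta)\rho_n(M)$. The same holds with any smaller positive order in place of $M$.

It is instructive to compare (9) with the problem in which the set $A$ of $q$ null directions is known and the alternative adds $M-q$ unknown ones. There the critical radius is exactly $\rho_n(M-q)$. The upper bound is the proof of Theorem 2 with $b=M-q$. The lower bound uses $f^0=0$ and $M-q$ caps away from $A$. For $M=q+1$, not knowing the directions already in the model thus multiplies the radius by between $0.93\,(q+1)^{2m/(4m+1)}$ and $(q+1)^{2m/(4m+1)}$.

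## 5. CONCLUSION

We have determined how much of an additive index model must be missed by a method that does not overstate its order. The rate is $r_n$ in regression, and the exact radius in the white noise model is (5).

The selector of Section 3 recovers $q$, with probability tending to one, uniformly over $f\in\mathcal F_q(m,L)$ at distance more than $(1+\delta)\rho_n(q)$ from $\mathcal F_{q-1}$. In particular it is consistent at every fixed $f\in\mathcal F_q(m,L)$ with $q$ distinct directions and nonpolynomial ridge functions. Indeed, any $q-1$ directions stay away from some $\alpha_i$, and Lemma 4 applies in a degree $k\ge2q$ in which $h_i$ has a nonzero coefficient.

Selection costs nothing in the rate of estimation. Projecting $Y$ onto the part of $F(\hat A)$ of degree at most $n^{1/(2m+1)}$ gives squared error $O_p(n^{-2m/(2m+1)})$ uniformly over $\mathcal F_M(m,L)$. The squared bias is controlled by Theorem 2(b), and the stochastic term by Lemma 1.

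Three questions remain open. For $q\ge1$ and $q<M<\binom{2q+p-2}{p-1}$, we have located the constant in (9) only between $\kappa$ and $1$. We have not found the exact constant in regression. Finally, our selectors search over all sets of directions, and we make no claim about their computational cost.
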